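# Convex Regularizers for Sparse Recovery: The Trade-off between Estimation and Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a sparse vector can be recovered by least squares with a convex regularizer, when the regularizer is arbitrary and may be tailored to the design matrix. The setting is Gaussian linear regression with $d$ unit columns, an $s$-sparse target, and smallest $2s$-sparse singular value at least $\kappa$. Errors are worst-case over targets, measured in units of the noise level and rounded up to one. Up to factors depending on $s$ and $\log d$, best subset selection has prediction error $O(1)$ and estimation error $O(1/\kappa)$.

For fixed $s$ and $\kappa\to0$, we construct designs of size polynomial in $1/\kappa$ on which the product of the prediction error and the $L_1$ estimation error is at least $\kappa^{-(s+1)+\eta}$, where $\eta>0$ is arbitrarily small. This holds for every convex regularizer and every rule for tuning it. In particular, the $L_1$ error is at least $\kappa^{-(s+1-\eta)/2}$.

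Conversely, for every design we construct a norm with prediction error $O(\kappa^{-a})$ and $L_1$ error $O(\kappa^{-(s+1-a)})$ for any $0\le a\le s/2$, with constants depending on $s$ and the rank. Thus the exponent $s+1$ is exact.

## 1 Introduction

A common way to recover a sparse vector from noisy linear measurements is to minimize a squared error plus a convex penalty, as the Lasso does [13]. Guarantees on the estimation error usually require the design matrix to be bounded below on a cone attached to the penalty. The Restricted Eigenvalue assumption [3] and its analogues for other norms [5, 10] have this form.

Best subset selection needs less. For targets with $s$ nonzero entries, it is enough that all submatrices with $2s$ columns have singular values at least $\kappa$. The estimation error is then of order $1/\kappa$, and the bound on the prediction error does not involve $\kappa$ [11].

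Argyriou [1] extended the oracle inequalities for the Lasso to a class of convex regularizers with bounded slopes, and found that the $L_1$ norm gives the best bounds in that class. He also noted that his bounds on estimation and on prediction are minimized by different values of the regularization parameter, and read this as a trade-off between the two errors. This leaves two questions that upper bounds cannot settle. Could a better convex regularizer remove the trade-off? And could it estimate about as well as best subset selection, under the same weak assumption?

In this paper we answer both questions in the negative and determine the exponent of the loss. We fix $s$ and study the dependence on $\kappa$. The results are as follows.

- There are designs on which every convex regularizer satisfies
$$\text{(prediction error)}\times\text{(estimation error)}\ \ge\ \kappa^{-(s+1)+\eta}$$
in the worst case over $s$-sparse targets (Theorem 4.1). There is a version for the $L_1$ loss and one for the $L_2$ loss. The regularizer may depend on the design, and its parameter may depend on the data and even on the target.
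- For the $L_1$ loss, the estimation error alone is at least $\kappa^{-(s+1-\eta)/2}$. Hence no fixed power of $1/\kappa$ bounds the error of convex regularization for all $s$. This remains true if $2s$ is replaced by any larger fixed number of columns.
- For the $L_1$ loss the trade-off is attained. Every design has a norm whose regularization path achieves the exponents $(a,\,s+1-a)$ for $0\le a\le s/2$, up to factors depending on $s$ and the rank (Corollary 3.1). The corresponding hard designs have bounded rank, so the exponents match.
- The best restricted eigenvalue that any convex function can have on its own descent cones is, in the worst case, $\kappa^{s+1}$ up to an arbitrarily small loss in the exponent (Corollary 4.2).

Earlier lower bounds restrict the regularizer or its computational cost. Bellec [2] showed that the compatibility condition is necessary for fast prediction with the Lasso. Zhang, Wainwright and Jordan treated coordinate-separable penalties [17] and, under a complexity assumption, polynomial-time estimators with sparse output [16]. Kelner, Koehler, Meka and Rohatgi [7, 8] treated the $L_1$ norm composed with a linear map. Celentano and Montanari [4] found a gap between permutation-invariant convex penalties and optimal estimation for Gaussian designs in proportional asymptotics; see [12] for right-rotationally invariant designs. The choice of an optimal convex regularizer independently of the design is studied in [14].

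We are not aware of an earlier lower bound for all design-dependent convex regularizers whose exponent grows with the sparsity. The obstruction here is geometric. No complexity assumption is used, and for fixed $s$ best subset selection runs in polynomial time.

## 2 Methodology

We observe

$$y=Xw^*+\nu, \tag{2.1}$$

where $X\in\mathbb R^{n\times d}$ is deterministic, its columns $X_i$ have Euclidean norm $1$, and $\nu\sim N(0,I_n)$. To pass to the convention of [1], with columns of norm $\sqrt n$ and noise level $\sigma$, multiply estimation errors by $\sigma/\sqrt n$ and prediction errors by $\sigma$.

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm and define the sparse singular value

$$\kappa_m(X)=\min\left\{\frac{\|Xw\|}{\|w\|}:\ w\ne0\text{ is $m$-sparse}\right\}\le 1 .$$

For $S\subseteq\{1,\dots,d\}$, let $V_S$ be the span of the columns indexed by $S$, and let $P_S$ be the orthogonal projection onto $V_S$.

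### 2.1 Regularization with an Arbitrary Convex Function

**Definition 2.1.** *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex. An estimator $\hat w$ is $f$-regularized if it always satisfies $f(\hat w)<\infty$ and minimizes $\|y-Xw\|$ over $\{w:f(w)\le f(\hat w)\}$.*

The function $f$ may depend on $X$ and $s$, but not on $y$ or $w^*$. The estimator is measurable in $y$. We allow it to depend on $w^*$ as well, so that tuning by an oracle is included. The only consequence of the definition used in our lower bounds is the first-order condition

$$\langle y-X\hat w,\ X(w-\hat w)\rangle\le0\qquad\text{whenever } f(w)\le f(\hat w). \tag{2.2}$$

For $q\in\{1,2\}$ we measure prediction and estimation by

$$\mathcal P=\max\Big\{1,\ \sup_{w^*}\mathbb E\|X(\hat w-w^*)\|\Big\},\qquad \mathcal E_q=\max\Big\{1,\ \sup_{w^*}\mathbb E\|\hat w-w^*\|_q\Big\}. \tag{2.3}$$

The suprema range over $s$-sparse $w^*$ with $\|w^*\|_1\le R$, where $R=\infty$ unless stated otherwise. Since the columns have norm one, $\mathcal P\le\mathcal E_1$.

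### 2.2 Examples

Every solution of

$$\min\left\{\tfrac12\|Xw-y\|^2+\lambda f(w):\ w\in\mathbb R^d\right\} \tag{2.4}$$

is $f$-regularized, whether $\lambda>0$ is fixed, cross-validated or chosen in any other way. So are the solutions of the square-root form of (2.4), and of least squares under a constraint $f(w)\le t$. The definition therefore covers the regularizers of [1], the elastic net, group and sorted $L_1$ norms, and all atomic norms. It does not cover penalties whose shape is learned from $y$, such as that of the adaptive Lasso, or data terms other than the Euclidean one.

Our benchmark is best subset selection, which minimizes $\|y-Xw\|$ over $s$-sparse vectors. Its error $h$ is $2s$-sparse and satisfies $\|Xh\|\le2\max_{|T|\le2s}\|P_T\nu\|$. This gives the standard bounds [11]

$$\mathcal P\le C\sqrt{s\log 2d},\qquad \mathcal E_2\le\mathcal E_1\le\frac{Cs\sqrt{\log 2d}}{\kappa_{2s}(X)}, \tag{2.5}$$

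with an absolute constant $C$.

## 3 Upper Bounds

In this section $X$ is any design with $\kappa_{2s}(X)\ge\kappa>0$, and all index sets have at most $s$ elements.

The regularizer will be built from trajectories of successive projections. That such trajectories have finite length is known [6], and is closely related to Meshulam's boundedness theorem [9]. We need the precise power of $\kappa$.

**Lemma 3.1.** *Let $\theta_0\in V_{S_0}$ and $\theta_t=P_{S_t}\theta_{t-1}$ for $t\ge1$. Then*

$$\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|\le\left(\frac{12\sqrt s}{\kappa}\right)^{s}\|\theta_0\|.$$

**Proof.** Put $\gamma=\kappa/(4\sqrt s)$ and $d_T(\theta)=\operatorname{dist}(\theta,V_T)$. Write $P_T\theta=Xu$ and $P_S\theta=Xu'$, with $u$ supported on $T$ and $u'$ on $S$. Then
$$\|u_{T\setminus S}\|_1\le\sqrt s\,\|u-u'\|\le\sqrt s\,(d_S+d_T)/\kappa .$$
Hence

$$d_{S\cap T}\le d_T+\|u_{T\setminus S}\|_1\le\frac{d_S+d_T}{2\gamma}. \tag{3.1}$$

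For $0\le k\le s$ define $N_k(\theta)=\min_{|T|\le k}\gamma^{-|T|}d_T(\theta)$, so that $\|\theta\|=N_0\ge N_1\ge\dots\ge N_s$. Define the potential

$$\mathcal L(\theta)=\sum_{k=0}^{s-1}\beta_k\gamma^{2k}N_k(\theta),\qquad \beta_k=2\cdot3^{s-1-k}\gamma^{-s}.$$

Then $0\le\mathcal L(\theta)\le(3/\gamma)^s\|\theta\|$ and $\beta_j/2-\sum_{i=j+1}^{s-1}\beta_i=\gamma^{-s}$. It suffices to show that each step decreases $\mathcal L$ by at least its length.

Let $\theta\in V_{S_0}$, $\theta'=P_S\theta$ and $\ell=\|\theta-\theta'\|>0$. For $T\subseteq S$ we have

$$d_T(\theta')^2=d_T(\theta)^2-\ell^2. \tag{3.2}$$

Let $k$ be the least index such that no set attaining $N_k(\theta)$ is contained in $S$. We have $1\le k\le s$, because $N_s(\theta)=0$ and $\theta\notin V_S$. A set $T$ attaining $N_k(\theta)$ has exactly $k$ elements. Otherwise $N_k(\theta)=N_{k-1}(\theta)$, and this value is attained by a subset of $S$. Since $|T\cap S|\le k-1$, inequality (3.1) gives
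$$N_{k-1}(\theta)\le\tfrac12N_k(\theta)+\tfrac12\gamma^{-k}\ell,$$
and therefore

$$N_{k-1}(\theta)\le\gamma^{-k}\ell. \tag{3.3}$$

Let $U\subseteq S$ attain $N_{k-1}(\theta)$ and put $j=|U|\le k-1$. Then $U$ also attains $N_j(\theta)$, and $d_U(\theta)\le\gamma^{j-k}\ell$ by (3.3). By (3.2),

$$N_j(\theta)-N_j(\theta')\ge\frac{\gamma^{-j}\ell^2}{2d_U(\theta)}\ge\tfrac12\gamma^{k-2j}\ell .$$

Also by (3.2), no $N_i$ with $i<k$ increases. For $i\ge k$ we have $N_i(\theta')\le N_{k-1}(\theta')\le\gamma^{-k}\ell$, so the $i$-th term of $\mathcal L$ increases by at most $\beta_i\gamma^k\ell$. Altogether,

$$\mathcal L(\theta)-\mathcal L(\theta')\ge\gamma^k\ell\Big(\frac{\beta_j}2-\sum_{i=j+1}^{s-1}\beta_i\Big)=\gamma^{k-s}\ell\ge\ell .$$
■

Let $\Pi_Sw$ be the unique vector supported on $S$ with $X\Pi_Sw=P_SXw$. Define

$$\Omega(w)=\sup\sum_{t\ge1}\|w^{t}-w^{t-1}\|_1,\qquad w^0=w,\quad w^t=\Pi_{S_t}w^{t-1}, \tag{3.4}$$

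where the supremum is over all finite sequences $S_1,S_2,\dots$. When the columns are orthonormal, $\Omega$ is the $L_1$ norm. We make no claim that $\Omega$ can be computed efficiently in general. Put

$$L=(12\sqrt s/\kappa)^{s+1}.$$

**Lemma 3.2.** *The function $\Omega$ is a norm. For all $w,h\in\mathbb R^d$ and all $w^*$ supported on $S$,*

$$\Omega(w)\ge\Omega(\Pi_Sw)+\|w-\Pi_Sw\|_1, \tag{3.5}$$

$$\Omega(w^*+h)\ge\Omega(w^*)+\|h-\Pi_Sh\|_1-L\|Xh\|. \tag{3.6}$$

**Proof.** If $w$ is $s$-sparse, every increment in (3.4) is $2s$-sparse. Its $L_1$ norm is therefore at most $\sqrt{2s}/\kappa$ times the norm of its image under $X$. Lemma 3.1 gives $\Omega(w)\le L\|Xw\|$ for such $w$.

Thus $\Omega$ is a supremum of seminorms and is finite on the coordinate vectors, so it is finite everywhere. Taking $S_1=\emptyset$ shows that $\Omega\ge\|\cdot\|_1$. Taking $S_1=S$ gives (3.5). For (3.6), apply (3.5) to $w^*+h$ and use $\Omega(\Pi_Sh)\le L\|P_SXh\|\le L\|Xh\|$. ■

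Inequality (3.5) is a form of weak decomposability [15], with least squares refitting in place of coordinate restriction.

**Theorem 3.1.** *Assume that $X$ has unit columns, $\kappa_{2s}(X)\ge\kappa>0$, and $w^*$ is $s$-sparse. Let $\hat w$ solve (2.4) with $f=\Omega$ and $\lambda>0$. Let $\nu'$ be the projection of $\nu$ onto the column space of $X$. Then*

$$\|X(\hat w-w^*)\|\le\|\nu'\|+\lambda L, \tag{3.7}$$

$$\|\hat w-w^*\|_1\le\frac{\|\nu'\|^2}{2\lambda}+\frac{\sqrt s}{\kappa}\big(\|\nu'\|+\lambda L\big). \tag{3.8}$$

**Proof.** Let $h=\hat w-w^*$ and let $S$ be the support of $w^*$. The vector $X^\top(\nu-Xh)$ is a subgradient of $\lambda\Omega$ at $\hat w$. By (3.6),

$$\langle\nu-Xh,Xh\rangle\ge\lambda\big(\Omega(\hat w)-\Omega(w^*)\big)\ge-\lambda L\|Xh\|,$$

which gives (3.7).

Next put $u=\hat w-\Pi_S\hat w=h-\Pi_Sh$, so that $Xu\perp V_S$. Comparing the objective at $\hat w$ and at $\Pi_S\hat w$, and using (3.5), we obtain

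$$\lambda\|u\|_1\le\langle\nu,Xu\rangle-\tfrac12\|Xu\|^2\le\tfrac12\|\nu'\|^2. \tag{3.9}$$

Finally, $\|\Pi_Sh\|_1\le\sqrt s\,\|Xh\|/\kappa$. Adding the two bounds gives (3.8). ■

**Corollary 3.1.** *Under the same assumptions, let $r$ be the rank of $X$, let $0\le a\le s/2$, and take $\lambda=\sqrt r\,\kappa^{s+1-a}$. Then, with $C_s$ depending only on $s$,*

$$\mathcal P\le C_s\sqrt r\,\kappa^{-a},\qquad \mathcal E_1\le C_s\sqrt r\,\kappa^{-(s+1-a)}.$$

**Proof.** Take expectations, using $\mathbb E\|\nu'\|^2=r$ and $a+1\le s+1-a$. ■

The rank can be removed at the cost of a larger exponent. If $\lambda>\|X^\top\nu\|_\infty$, the first inequality in (3.9) forces $u=0$. The same proof then gives $\|h\|_1\le\sqrt s\,(\|P_S\nu\|+\lambda L)/\kappa$. For $\lambda$ a large multiple of $\sqrt{\log 2d}$, this is of order $\sqrt{\log 2d}\;\kappa^{-(s+2)}$ with high probability.

## 4 Lower Bounds

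The exponents in Corollary 3.1 are far worse than those in (2.5). We now show that no convex regularizer improves them.

**Theorem 4.1.** *Fix integers $s\ge1$ and $m\ge2s$, a number $\eta\in(0,1)$, and $q\in\{1,2\}$. There is a constant $C_0$ such that, for every sufficiently small $\kappa>0$, there is a design $X$ with unit columns and*

$$\kappa_m(X)\ge\kappa,\qquad d\le\kappa^{-C_0},\qquad n\le\begin{cases}C_0&\text{if }q=1,\\ \kappa^{-C_0}&\text{if }q=2,\end{cases}$$

*on which every $f$-regularized estimator, for every convex $f$, satisfies*

$$\mathcal P\cdot\mathcal E_q\ge\kappa^{-(s+1)+\eta}. \tag{4.1}$$

*This holds already for $R=\kappa^{-C_0}$ in (2.3). For $q=1$ it follows that $\mathcal E_1\ge\kappa^{-(s+1-\eta)/2}$.*

The proof plays two facts against each other. An accurate estimator forces a convex function to have a kink at sparse targets. On the other hand, a convex function is affine up to second order near most points of a fine grid, and this can be iterated on smaller and smaller scales.

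We place a sparse target at every location where the iteration might end. To keep the columns independent, each step of the iteration passes to a generic subspace of lower dimension.

Fix an integer $J\ge1$. Until the end of the proof, $c$ and $C$ denote positive constants depending only on $s,m,J$, and $\varepsilon>0$ is small in terms of these. Put $\delta=\varepsilon^J$.

**The columns.** Define dimensions by $D_{sJ}=m$ and $D_{k-1}=2m(D_k+1)$. For $1\le k\le sJ$ let

$$\mathcal G_k=\{p\in\varepsilon\mathbb Z^{D_{k-1}}:\ \tfrac14\le\|p\|\le\tfrac34\}.$$

Lemma 5.1 in the appendix assigns to each $p\in\mathcal G_k$ an affine map $\phi_p(x)=b_p+\varepsilon O_px$ from $\mathbb R^{D_k}$ to $\mathbb R^{D_{k-1}}$. Writing $T_p$ for the matrix $[\,b_p\ \ O_p\,]$, these maps satisfy:

- **(a)** $\|\phi_p(x)-p\|_1\le\varepsilon$ whenever $\|x\|\le1$;
- **(b)** $\|T_pz\|\ge c\|z\|$ for all $z$;
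- **(c)** $\|\sum_jT_{p_j}z_j\|\ge c\,\varepsilon^{2m+1}\max_j\|z_j\|$ for any $m$ or fewer distinct points $p_j\in\mathcal G_k$ and any vectors $z_j$.

By (a), $\phi_p$ maps the unit ball into the unit ball, and $\|O_p\|\le1$.

A *word* of length $k$ is a sequence $\omega=(p_1,\dots,p_k)$ with $p_j\in\mathcal G_j$. We write $\omega|j$ for its prefix of length $j$, and define

$$\psi_\omega=\phi_{p_1}\circ\dots\circ\phi_{p_k},\qquad O_\omega=O_{p_1}\cdots O_{p_k},\qquad z_\omega=O_{p_1}\cdots O_{p_{k-1}}b_{p_k}.$$

For a word of length $lJ$, where $1\le l\le s$, put

$$x_\omega=\sum_{j=1}^J\varepsilon^{j-1}z_{\omega|((l-1)J+j)} .$$

Let $v_0,\dots,v_m$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^m$. The matrix $X^0$ has the following columns, all in $H=\mathbb R^{D_0}$:

- the column $x_\omega$, for each word of length $J,2J,\dots,(s-1)J$;
- the *center* column $x_\omega$ and the *vertex* columns $x_\omega+\delta O_\omega v_i$, $0\le i\le m$, for each word of length $sJ$.

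We call $\omega$ the label of these columns. There are at most $\varepsilon^{-C}$ columns. Each is within $C\varepsilon$ of some $z_\omega$, so its norm lies in $[c,1]$.

For a word of length $sJ$, expanding the composition gives

$$\psi_\omega(v)=\sum_{l=1}^{s-1}\delta^{l-1}x_{\omega|lJ}+\delta^{s-1}\big(x_\omega+\delta O_\omega v\big). \tag{4.2}$$

Thus $\psi_\omega(0)$ and each $\psi_\omega(v_i)$ are combinations of $s$ columns, with coefficients $1,\delta,\dots,\delta^{s-1}$.

**Lemma 4.1.** *We have $\kappa_m(X^0)\ge c\,\delta\,\varepsilon^{(2m+1)(m-1)}$.*

**Proof.** Let $w\neq0$ be $m$-sparse. Call a word *active* if it is a prefix of the label of a column in the support of $w$. Expanding the columns, write

$$X^0w=\sum_{|\omega|\ge1}\tau_\omega z_\omega+\sum_{|\omega|=sJ}O_\omega\chi_\omega ,$$

where only active words contribute. If $|\omega|$ is a multiple of $J$, then $\tau_\omega$ is $\varepsilon^{J-1}$ times the sum of the coefficients of the columns labelled $\omega$. If $|\omega|=sJ$, then $\chi_\omega=\delta\sum_iw_{\omega,i}v_i$, where the $w_{\omega,i}$ are the coefficients of the vertex columns.

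For shorter words define recursively

$$\chi_\omega=\sum_pT_p\,(\tau_{\omega p},\chi_{\omega p}). \tag{4.3}$$

Then $O_\omega\chi_\omega=\sum_p(\tau_{\omega p}z_{\omega p}+O_{\omega p}\chi_{\omega p})$. Hence the empty word has $\chi_\emptyset=X^0w$.

Let $\omega$ be the label of a coefficient of largest absolute value. We claim that $\|(\tau_\omega,\chi_\omega)\|\ge c\delta\|w\|_\infty$. This is immediate if $|\omega|<sJ$. If $|\omega|=sJ$, it holds because any $m$ of the vectors $(1,v_0),\dots,(1,v_m),(1,0)$ are linearly independent.

Now pass from $\omega$ to the empty word using (4.3). At a word with one active child, (b) loses only a constant factor. At a word with several active children, of which there are at most $m$, (c) loses a factor $c\,\varepsilon^{2m+1}$. The active words form a union of at most $m$ paths from the root, so the second case occurs at most $m-1$ times. ■

The lemma loses the factor $\delta$ only once, and the remaining power of $\varepsilon$ does not depend on $J$. The next lemma, in contrast, will be applied $sJ$ times.

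For a convex function $g:\mathbb R^D\to\mathbb R$, let $\operatorname{osc}(g)$ be its distance from the affine functions in the supremum norm on the unit ball. The following is an elementary discrete form of Alexandrov's theorem on second derivatives of convex functions.

**Lemma 4.2.** *Let $g:\mathbb R^{D_{k-1}}\to\mathbb R$ be convex and let $\|p_0\|=1/2$. There is $p\in\mathcal G_k$ with $\|p-p_0\|\le1/64$ and*

$$\operatorname{osc}(g\circ\phi_p)\le C\varepsilon^2\operatorname{osc}(g).$$

**Proof.** After subtracting an affine function, we may assume that $|g|\le\operatorname{osc}(g)$ on the unit ball. Then $g$ is $8\operatorname{osc}(g)$-Lipschitz on the ball of radius $3/4$. Put

$$\Delta(p)=\sum_i\big[g(p+\varepsilon e_i)+g(p-\varepsilon e_i)-2g(p)\big].$$

The ball of radius $1/64$ about $p_0$ contains a cube of grid points with $N\ge c/\varepsilon$ points per side. Along each line of this cube in direction $e_i$, the $i$-th second differences telescope to at most $16\varepsilon\operatorname{osc}(g)$. Averaging over the cube gives a point $p$ with $\Delta(p)\le C\varepsilon^2\operatorname{osc}(g)$.

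Let $l$ be an affine function supporting $g$ at $p$. Then $g-l\ge0$, and the values of $g-l$ at the points $p\pm\varepsilon e_i$ sum to $\Delta(p)$. By convexity, $0\le g-l\le\Delta(p)$ on $\{x:\|x-p\|_1\le\varepsilon\}$. Now use (a). ■

The last lemma produces the kinks. It concerns a subspace $Z$ of the observation space on which the design is weak. An accurate estimator cannot fit the noise in $Z$, so that noise remains in the residual. The lemma does not require unit columns.

**Lemma 4.3.** *Let $X$ be any design, $I$ a set of column indices, $Z\ne\{0\}$ a subspace of $\mathbb R^n$, and $\mu>0$. Assume that every unit vector $e\in Z$ has the following two properties:*

- *$|\langle e,Xh\rangle|\le\mu\|h\|_q$ for all $h\in\mathbb R^d$;*
- *$e=Xh$ for some $h$ supported on $I$ with $\|h\|_1\le2\sqrt d/\mu$.*

*Let $0<\rho<1$. Suppose that an $f$-regularized estimator has $\mathcal P<\infty$ and $\mu\mathcal E_q\le1/80$, and that*

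$$R\ge20A,\qquad\text{where } A=\frac{8000\,\mathcal P^2\sqrt{nd}}{\mu\rho}.$$

*Then there is a finite nonnegative sublinear function $\Gamma$ on $V_I$ such that:*

1. *$\Gamma(\pm X_i)\le1$ for all $i\in I$. For some $i\in I$ and some choice of sign, $\Gamma(\pm X_i+v)\ge1-\rho$ for all $v\in Z$.*
2. *If $w\ne0$ is $s$-sparse, is supported on $I$ and satisfies $\Gamma(Xw)\ge\|w\|_1/16$, then*

$$\Gamma(Xw+v)\ge(1-\rho)\,\Gamma(Xw)\left(1+\frac{\|v\|}{100\,\mathcal P\|Xw\|}\right)\qquad\text{for all }v\in Z. \tag{4.4}$$

**Proof.** In this proof, a target is an $s$-sparse vector supported on $I$ with $L_1$ norm at most $R$. For a target $w$, let $\Lambda(w)$ be a $0.1$-quantile of $f(\hat w)$ when $w^*=w$. Thus

$$\Pr\{f(\hat w)\le\Lambda(w)\}\ge0.1,\qquad\Pr\{f(\hat w)\ge\Lambda(w)\}\ge0.9 .$$

By the first inequality and Markov's inequality, there is a vector $w^\flat$ with $f(w^\flat)\le\Lambda(w)$ and $\|X(w^\flat-w)\|\le20\mathcal P$.

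Let $\Lambda_0$ be the largest of the numbers $\Lambda(\pm Ae_i)$, $i\in I$. Let $\Gamma$ be the gauge of

$$K=\operatorname{conv}\{Xw/A:\ w\text{ is a target and }\Lambda(w)\le\Lambda_0\}.$$

Since $K$ contains $\pm X_i$ for all $i\in I$, the function $\Gamma$ is finite on $V_I$ and $\Gamma(\pm X_i)\le1$.

We claim that, if $w$ is a target with $\Lambda(w)\ge\Lambda_0$ and $\theta=Xw/A$, then $\theta\neq0$ and

$$\Gamma(\theta+v)\ge(1-\rho)\left(1+\frac{\|v\|}{100\,\mathcal P\|\theta\|}\right)\qquad\text{for all }v\in Z. \tag{4.5}$$

Write $v=\|v\|e$ with a unit vector $e\in Z$. Take $w^*=w$ and put $h=\hat w-w$. The event $\langle\nu,e\rangle\ge1/2$ has probability greater than $0.3$. The five events

$$f(\hat w)\ge\Lambda(w),\quad\|Xh\|\le20\mathcal P,\quad\mu\|h\|_q\le\tfrac14,\quad\|\nu\|^2\le20n,\quad\langle\nu,\theta\rangle\le2\|\theta\|$$

fail with probabilities at most $0.1$, $0.05$, $0.05$, $0.05$ and $0.03$. Hence all six events hold for some outcome. For that outcome, the residual $g=y-X\hat w=\nu-Xh$ satisfies

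$$\langle g,e\rangle\ge\tfrac14,\qquad\langle g,\theta\rangle\le22\mathcal P\|\theta\|,\qquad\|g\|\le25\mathcal P\sqrt n. \tag{4.6}$$

Let $w'$ be a target with $\Lambda(w')\le\Lambda_0$. Then $f(w'^\flat)\le f(\hat w)$, so (2.2) gives

$$\langle g,X(w'-w)\rangle\le\langle g,X(w'-w'^\flat)\rangle+\langle g,Xh\rangle\le1000\,\mathcal P^2\sqrt n .$$

Consequently $\sigma=\sup_{x\in K}\langle g,x\rangle$ is at most $\langle g,\theta\rangle+\rho\mu/(8\sqrt d)$. On the other hand, $\mu e/(2\sqrt d)\in K$, so $\sigma\ge\mu/(8\sqrt d)$. It follows that $\langle g,\theta\rangle\ge(1-\rho)\sigma>0$. Therefore

$$\Gamma(\theta+v)\ge\frac{\langle g,\theta+v\rangle}{\sigma}\ge(1-\rho)\left(1+\frac{\langle g,v\rangle}{\langle g,\theta\rangle}\right),$$

and (4.6) gives (4.5).

Applying (4.5) to a target $\pm Ae_i$ that attains $\Lambda_0$ completes part 1. For part 2, take $t$ slightly larger than $1/\Gamma(Xw)$. Then $\|tAw\|_1\le20A$, so $tAw$ is a target. Since $tXw\notin K$, we have $\Lambda(tAw)>\Lambda_0$. Apply (4.5) to this target with $tv$ in place of $v$, and let $t$ decrease to $1/\Gamma(Xw)$. ■

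**Proof of Theorem 4.1.**

*The design.* For $0<\mu\le1$, form a block with columns in $H\oplus Z$ by adding $\mu u_\omega$ to each center column $x_\omega$ of $X^0$. For $q=1$, the space $Z$ is one-dimensional and all $u_\omega$ equal the same unit vector. For $q=2$, the $u_\omega$ form an orthonormal basis of $Z$.

Let $X$ be block diagonal, with one block for each $\mu=\varepsilon^k$, $1\le k\le J(s+1)$. Then $\kappa_m(X)\ge\kappa_m(X^0)$ and $d\le\varepsilon^{-C}$. Moreover, $n\le C$ if $q=1$, and $n\le\varepsilon^{-C}$ if $q=2$.

The column norms lie in $[c,2]$. Normalizing them is a diagonal change of variables. It preserves Definition 2.1 and changes $\kappa_m$, $\mathcal E_q$ and $R$ only by constant factors. We may therefore work with $X$ as it is.

Each block, with its column set $I$ and its subspace $Z$, has the two properties assumed in Lemma 4.3. The first is clear. The second holds because $\mu u_\omega$ is a center column minus the average of its vertex columns.

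We shall prove that, for a suitable $R\le\varepsilon^{-C}$,

$$\mathcal P\,\mathcal E_q\ge c\,\varepsilon\,\delta^{-(s+1)}. \tag{4.7}$$

We may assume that $\mathcal P\mathcal E_q\le\delta^{-(s+1)}/80$. Since $\mathcal P,\mathcal E_q\ge1$, one of the blocks satisfies

$$\varepsilon/80<\mu\,\mathcal E_q\le1/80. \tag{4.8}$$

Put $\beta=\mu\delta^{s-1}/(200\mathcal P)$ and $\rho=\beta/8$. The number $A$ in Lemma 4.3 is then at most a fixed power of $1/\varepsilon$, whatever the estimator. So $R\le\varepsilon^{-C}$ can be fixed in advance with $R\ge20A$. Let $\Gamma$ be the function that the lemma provides on $V_I=H\oplus Z$ for this block.

*Finding a flat spot.* Define a nonnegative sublinear function on $H$ by

$$G(\theta)=\inf_{v\in Z}\Gamma(\theta+v).$$

We have $G(\pm x)\le1$ for every column $x$ of $X^0$. Every point of $\mathcal G_1$ is within $\varepsilon$ of such a column, because $x_\omega=\psi_\omega(0)$ for $|\omega|=J$. The convex hull of these columns thus contains the ball of radius $1/4$. In particular they span $H$, and $G$ is $4$-Lipschitz.

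By part 1 of Lemma 4.3, $G\ge1/2$ at some vector of norm at most $1$. Hence $G(p_0)\ge1/4$ for some $p_0$ of norm $1/2$, and $G\ge1/8$ within distance $1/32$ of $p_0$.

Apply Lemma 4.2 to $G$ and $p_0$ to obtain $p_1$. Then apply it to $G\circ\phi_{p_1}$, with any point of norm $1/2$, to obtain $p_2$, and continue. After $sJ$ steps we have a word $\omega$ such that

$$\operatorname{osc}(G\circ\psi_\omega)\le C\delta^{2s},\qquad G\circ\psi_\omega\ge\tfrac18\ \text{ on the unit ball}.$$

Put $\theta_i=\psi_\omega(v_i)$ and $\theta_*=\psi_\omega(0)$. Since $\theta_*$ is the average of the $\theta_i$,

$$\frac1{m+1}\sum_{i=0}^mG(\theta_i)-G(\theta_*)\le C\delta^{2s}. \tag{4.9}$$

*The kink at the flat spot.* By (4.2), there are $s$-sparse vectors $w_0,\dots,w_m,w_*$ supported on $I$, each of $L_1$ norm at most $2$, with

$$Xw_i=\theta_i,\qquad Xw_*=\theta_*+\mu\delta^{s-1}u_\omega .$$

We have $\Gamma\ge1/8$ at all these points, so (4.4) applies to each of them. At $w_i$ it gives $G(\theta_i)\ge(1-\rho)\Gamma(\theta_i)$. At $w_*$, with $v=-\mu\delta^{s-1}u_\omega$ and $\|Xw_*\|\le2$, it gives

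$$\Gamma(\theta_*)\ge(1-\rho)(1+\beta)\,\Gamma(Xw_*)\ge(1-\rho)(1+\beta)\,G(\theta_*).$$

By convexity of $\Gamma$,

$$\frac1{m+1}\sum_{i=0}^mG(\theta_i)\ge(1-\rho)\Gamma(\theta_*)\ge(1-\rho)^2(1+\beta)\,G(\theta_*)\ge\Big(1+\frac\beta2\Big)G(\theta_*).$$

Comparing with (4.9) and using $G(\theta_*)\ge1/8$, we find $\beta\le C\delta^{2s}$. This says that $\mathcal P\ge c\,\mu\,\delta^{-(s+1)}$. Together with (4.8), it proves (4.7).

*Choice of parameters.* Choose $J$ so large that

$$\frac{J(s+1)-2}{J+2m^2}\ge s+1-\eta,$$

and define $\varepsilon$ by $\kappa=\varepsilon^{J+2m^2}$. Since $(2m+1)(m-1)<2m^2$, Lemma 4.1 gives $\kappa_m\ge\kappa$ for the normalized design when $\kappa$ is small. Likewise, (4.7) gives $\mathcal P\mathcal E_q\ge\varepsilon^{2-J(s+1)}\ge\kappa^{-(s+1)+\eta}$. The last assertion of the theorem follows from $\mathcal P\le\mathcal E_1$. ■

To compare the upper and lower bounds, fix $s$. Call a pair $(a,b)$ *attainable* if there are a function $F$ and a constant $C$ such that, for all $\kappa>0$, every design with unit columns and $\kappa_{2s}(X)\ge\kappa$ admits a convex $f$ and an $f$-regularized estimator with

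$$\mathcal P\le F(n)(\log 2d)^C\kappa^{-a},\qquad\mathcal E_1\le F(n)(\log 2d)^C\kappa^{-b}.$$

By (2.5), best subset selection satisfies these inequalities with $(a,b)=(0,1)$.

**Corollary 4.1** (Trade-off). *For $0\le a\le s/2$, the pair $(a,b)$ is attainable if and only if $a+b\ge s+1$. Whatever the value of $a$, an attainable pair has $b\ge(s+1)/2$.*

**Proof.** Sufficiency is Corollary 3.1. For the necessary conditions, use Theorem 4.1 with $q=1$, where $n$ is bounded and $\log d=O(\log(1/\kappa))$. Let $\kappa\to0$ and then $\eta\to0$. ■

The result also has a form that involves no noise. For a convex $f:\mathbb R^d\to\mathbb R$, the analogue of the restricted eigenvalue on the descent cones of $f$ is

$$\kappa_f(X)=\inf\left\{\frac{\|Xh\|}{\|h\|_1}:\ h\ne0,\ f(w+h)\le f(w)\text{ for some $s$-sparse }w\right\}.$$

**Corollary 4.2** (Restricted eigenvalues). *Every design with unit columns and $\kappa_{2s}(X)\ge\kappa>0$ satisfies $\kappa_\Omega(X)\ge\frac12\big(\kappa/(12\sqrt s)\big)^{s+1}$. On the designs of Theorem 4.1 with $q=1$ and $\kappa$ small, every convex $f:\mathbb R^d\to\mathbb R$ satisfies $\kappa_f(X)\le C\kappa^{s+1-\eta}$, where $C$ depends only on $s,m,\eta$.*

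**Proof.** If $w$ is supported on $S$ and $\Omega(w+h)\le\Omega(w)$, then (3.6) gives $\|h-\Pi_Sh\|_1\le L\|Xh\|$. Also $\|\Pi_Sh\|_1\le\sqrt s\,\|Xh\|/\kappa\le L\|Xh\|$. This proves the first claim.

For the second, suppose that $\kappa_f(X)>0$. Then $\|y-Xw\|$ is coercive on the closed convex set $\{w:f(w)\le f(w^*)\}$. Its minimizer of least norm is $f$-regularized and satisfies $\|X(\hat w-w^*)\|\le\|\nu\|$. Hence $\mathcal P\le\sqrt n$ and $\mathcal E_1\le\max\{1,\sqrt n/\kappa_f(X)\}$. Now apply (4.1). ■

The lower bounds concern worst-case designs, with $s$ and $m$ fixed and $\kappa\to0$, and the constant $C_0$ produced by the proof is very large.

Two questions remain open. If prediction is ignored, the best exponent for $L_1$ estimation lies between $(s+1)/2$ and $(s+2)/2$, and we have not closed this gap. For the $L_2$ loss, Theorem 4.1 shows that one of the two errors must be at least $\kappa^{-(s+1-\eta)/2}$, but it does not bound the estimation error on its own.

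## References

- [1] A. Argyriou. A study of convex regularizers for sparse recovery and feature selection. Manuscript, Toyota Technological Institute at Chicago.
- [2] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- [3] P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.
- [4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50(1):170–196, 2022.
- [5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6):805–849, 2012.
- [6] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.
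- [7] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. In *Symposium on Foundations of Computer Science*, 2021.
- [8] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824, 2022.
- [9] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.
- [10] S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27(4):538–557, 2012.
- [11] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.
- [12] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
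- [13] R. Tibshirani. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.
- [14] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13(2), 2024.
- [15] S. van de Geer. Weakly decomposable regularization penalties and structured sparsity. *Scandinavian Journal of Statistics*, 41(1):72–86, 2014.
- [16] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*, 2014.
- [17] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11(1):752–799, 2017.

## 5 Appendix

**Lemma 5.1.** *Let $D=2m(D'+1)$ and $\mathcal G=\{p\in\varepsilon\mathbb Z^D:\frac14\le\|p\|\le\frac34\}$. For all sufficiently small $\varepsilon$, there are vectors $b_p\in\mathbb R^D$ and matrices $O_p\in\mathbb R^{D\times D'}$, $p\in\mathcal G$, with properties (a), (b) and (c) of Section 4. The constant $c$ depends only on $m$ and $D'$.*

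**Proof.** For each $p$, choose a $D\times D'$ matrix $U_p$ whose columns are orthonormal and orthogonal to $p$. Set

$$b_p=p+\alpha\varepsilon\,\xi_p,\qquad O_p=\frac{U_p}{2\sqrt D}+\alpha W_p,$$

where all entries of the vectors $\xi_p$ and the matrices $W_p$ are independent and uniform on $[-1,1]$.

When $\alpha=0$, property (a) holds with $\varepsilon/2$ in place of $\varepsilon$, and the columns of $T_p$ are orthogonal with norms bounded below. We can therefore fix $\alpha>0$, depending only on $D$, so that (a) and (b) hold for every outcome.

For (c), fix $m$ distinct grid points. The matrix $[T_{p_1}\cdots T_{p_m}]$ has $D/2$ independent columns, each uniform on a cube of side at least $2\alpha\varepsilon$. Condition on all the columns but one. They span a subspace of codimension at least $D/2$. By comparison of volumes, the remaining column lies within distance $t$ of this subspace with probability at most $C(t/\varepsilon)^{D/2}$.

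There are at most $C\varepsilon^{-Dm}$ choices of the grid points and the column. For $t=c\,\varepsilon^{2m+1}$ with $c$ small, these probabilities sum to less than one. So there is an outcome in which every column of every such matrix is at distance at least $t$ from the span of its other columns. For that outcome,

$$\Big\|\sum_jT_{p_j}z_j\Big\|\ge t\max_j\|z_j\|_\infty ,$$

which gives (c). The case of fewer than $m$ points follows by taking some $z_j$ equal to zero. ■
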